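\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pk}{\mathcal{P}_\kappa}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Minimax forecasting of high-dimensional time series with summable autocovariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate the best linear forecast of a given component of an $n$-dimensional stationary time series from $p$ lags and $T\ll n$ observations, with no sparsity assumption on its coefficients. We assume that the absolute autocovariances of each component, summed over lags and components, are at most $\kappa$ times the bottom of the spectrum of the covariance operator. For Gaussian processes, fixed $p$ and $T^{1+\nu}\le n\le e^T$, the minimax squared error has order $(\log n/T)^{1/2}$ if $1<\kappa<9$, and order $(\log n/T)^{\beta}$ if $\kappa>9$, where $\beta$ solves $\max_{s>0}\sinh(\beta s)/\cosh(s)=(\kappa-1)^{-1/2}$. A polynomial-time estimator attains these rates. Up to logarithms, it also attains them for linear processes in the class that have summable weights and sub-Weibull innovations whose products are mixingales with sub-Weibull decay. The LASSO is consistent, but for every $\kappa>2$ its worst-case exponent is strictly smaller, already with one lag.
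\end{abstract}

\section{Introduction}
This paper determines how accurately a component of a high-dimensional time series can be forecast when only the strength of its correlations is restricted. We assume that the autocovariances of each series are absolutely summable, over time and over the cross-section, and that the spectral density is bounded away from zero. The first condition is a uniform version of the weak dependence imposed on idiosyncratic errors in approximate factor models \citep{bn2002}. Neither condition mentions the forecast coefficients.

Our starting point is \citet{ml2023}, who bound the entrywise error of the sample autocovariances of a linear process with dependent innovations. To turn this into a guarantee for the vector autoregressive (VAR) projection, they add the assumption that its coefficients lie in an $\ell_q$ ball with $q<1$. Assumptions of this type are standard. The coefficients are exactly sparse in \citet{bm2015}, \citet{kc2015} and \citet{wlt2020}, weakly sparse in \citet{mmm2022}, and generated by a sparse parametrisation in \citet{wbbm2023} and \citet{z2022}. However, the projection is obtained by inverting a large covariance matrix, and summability of the autocovariances does not survive inversion.

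A second approach estimates the covariance matrix in spectral norm and then inverts it. This works for a single series with many lags \citep{mp2015}, and for many series when the rows of the covariance matrix lie in an $\ell_q$ ball with $q<1$ \citep{bl2008,cz2012,cxw2013}. Summability is the endpoint $q=1$, where spectral norm consistency is impossible in general. A third approach gives bounds that involve the $\ell_1$ norm of the inverse \citep{cll2011,hll2015}, which in our setting can grow like a power of $n$. We know of no earlier result that gives even consistency under our two conditions when $n$ is much larger than $T$.

We show that the problem is governed by one number $\kappa$, the ratio of the bounds in the two conditions. If $\kappa<2$, the coefficients lie in an $\ell_1$ ball. If $\kappa>2$, they need not, but their decreasing rearrangement decays at a dimension-free polynomial rate, which we find exactly (Theorem \ref{t:decay}). For Gaussian processes and a fixed number of lags, we then find the minimax rate for every $\kappa\ne9$, and up to a logarithmic factor at $\kappa=9$ (Theorem \ref{t:minimax}). The rate familiar from $\ell_1$ balls persists up to $\kappa=9$, and beyond that point the exponent itself depends on $\kappa$. Theorem \ref{t:lp} extends the upper bound, up to logarithms, to linear processes with the kind of innovations studied by \citet{ml2023}. Theorem \ref{t:lasso} shows that the LASSO is consistent without a sparsity assumption, and that no choice of penalty gives it the minimax exponent when $\kappa>2$.

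Several ideas come from analysis. \citet{t2011} showed that matrices with summable rows and columns need not have summable inverses. That invertibility on $\ell_2$ extends to $\ell_q$ for $q$ close to $2$ is an instance of a theorem of \citet{s1974}. To find the exact exponent we use a two-point inequality of the type introduced by \citet{s1984} and \citet{v1985}, with the constant that appears in \citet{ls1996}, and we modify it to reach the endpoint. Our least favourable processes imitate the radial part of a regular tree, whose $\ell_q$ spectrum depends on $q$ \citep{fp1983}. The estimator combines iterative hard thresholding \citep{bd2009,jtk2014} with a blockwise matrix-vector product modelled on that of \citet{cdd2001}. Proofs of the theorems are in the appendix.

\subsection{Notation}
For a vector $x$, $|x|_q$ is its $\ell_q$ norm, $|x|_0$ its number of nonzero entries, and $|x|_{(N)}$ its $N$th largest absolute entry. The vector $H_s(x)$ keeps the $s$ largest absolute entries of $x$, with ties broken by index, and is zero elsewhere. For a matrix $A$, $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ are the spectral, Frobenius and largest-entry norms, and $\|A\|_\infty$ is the largest absolute row sum. The smallest eigenvalue is $\Lambda_{\min}(A)$, and $e_i$ is a coordinate vector. The letter $c$ denotes positive constants that may change between appearances and never depend on $n$ or $T$. We write $a\asymp b$ if $a/b$ lies between two such constants. Throughout, $n,T\ge2$.

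\section{Preliminaries}
This section defines the class of processes and the object to be estimated, and gives the exact decay of the forecast coefficients.

\subsection{Summable autocovariances}
\begin{definition}[The class $\Pk$]
Let $\kappa>1$. A centred, weakly stationary process $\{\Y_t\}$ in $\R^n$, with autocovariances $\Gamma(h)=\E[\Y_t\Y_{t-h}']$, belongs to $\Pk$ if
\begin{equation}\label{eq:class}
\max_{i\le n}\sum_{h\in\mathbb Z}\sum_{j=1}^n|\Gamma_{ij}(h)|\le1
\quad\text{and}\quad
\inf_{m\ge1}\Lambda_{\min}\big(\mathrm{Var}[(\Y_1',\dots,\Y_m')']\big)\ge\frac1\kappa .
\end{equation}
\end{definition}
The value $1$ only fixes the scale. The second condition says that the eigenvalues of the spectral density are at least $1/(2\pi\kappa)$. A linear process $\Y_t=\sum_jC_j\bu_{t-j}$ driven by white noise satisfies the first condition, after rescaling, if the absolute row and column sums of the $C_j$, added over $j$, and the absolute row sums of $\mathrm{Var}(\bu_t)$ are bounded.

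\subsection{The VAR(p) projection}
We observe $\Y_{1-p},\dots,\Y_T$. Write
\[
\X_t=(\Y_{t-1}',\dots,\Y_{t-p}')',\qquad \Sigma=\E[\X_t\X_t'],\qquad \sigma_i=\E[\X_tY_{it}].
\]
The best linear forecast of $Y_{it}$ is $\theta_i'\X_t$, where $\theta_i=\Sigma^{-1}\sigma_i$. We do not assume that the process is a VAR. Using coefficients $x$ in place of $\theta_i$ raises the mean squared forecast error by $(x-\theta_i)'\Sigma(x-\theta_i)$. In $\Pk$ this lies between $|x-\theta_i|_2^2/\kappa$ and $|x-\theta_i|_2^2$, so we use the squared Euclidean loss. Dropping the index $i$, \eqref{eq:class} gives
\begin{equation}\label{eq:lin}
\Sigma=\Sigma',\qquad\|\Sigma\|_\infty\le1,\qquad\Lambda_{\min}(\Sigma)\ge1/\kappa,\qquad|\sigma|_1\le1 .
\end{equation}
In particular, $\|\Sigma\|\le1$ and $|\theta|_2\le\kappa$.

\subsection{Decay of the coefficients}
If $\kappa<2$, then $\Sigma$ is diagonally dominant with margin $2/\kappa-1$, so $|\theta|_1\le\kappa/(2-\kappa)$. For $\kappa>2$, define $\beta=\beta(\kappa)\in(0,1)$ by
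\begin{equation}\label{eq:beta}
\max_{s>0}\frac{\sinh(\beta s)}{\cosh s}=\frac1{\sqrt{\kappa-1}} .
\end{equation}
The left-hand side increases continuously and strictly from $0$ to $1$ as $\beta$ runs through $(0,1)$. Hence $\beta(\kappa)$ is well defined and decreasing.

\begin{theorem}[Decay of the forecast coefficients]\label{t:decay}
Let $\kappa>2$. There is a constant $c$, depending only on $\kappa$, with the following properties.
\begin{enumerate}
\item[(a)] If \eqref{eq:lin} holds, in any dimension, then $\theta=\Sigma^{-1}\sigma$ satisfies $|\theta|_{(N)}\le cN^{-(1+\beta)/2}$ for all $N$.
\item[(b)] For all $n$ and $p$ there is a Gaussian MA(1) process in $\Pk$ with $|\theta_1|_{(N)}\ge c^{-1}N^{-(1+\beta)/2}$ for all $1\le N\le n/c$.
\end{enumerate}
\end{theorem}

Thus the coefficients always lie in a weak $\ell_q$ ball with $q=2/(1+\beta)\in(1,2)$, and no smaller $q$ is possible. In part (b), $|\theta_1|_1$ has order $n^{(1-\beta)/2}$, so the usual sparsity conditions fail by a power of $n$. We use part (a) in the form
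\begin{equation}\label{eq:tail}
|\theta-H_N(\theta)|_2\le c(N+1)^{-\beta/2},\qquad |H_N(\theta)|_1\le cN^{(1-\beta)/2}\qquad(N\ge0).
\end{equation}

Some values are explicit. With $y=\sinh(s/2)$ we have $\sinh(s/2)/\cosh s=y/(1+2y^2)$, whose maximum is $1/\sqrt8$. Therefore $\beta(9)=1/2$. A similar calculation gives $\beta(10+6\sqrt3)=1/3$. In general, $\beta s\le\sinh(\beta s)\le\beta\sinh s$ shows that $1\le\beta\sqrt{\kappa-1}\le1.51$.

\section{Minimax rate for Gaussian processes}\label{s:minimax}
In the Gaussian sequence model, the optimal exponent of $T$ over an $\ell_q$ ball is $1-q/2$ \citep{dj1994}. Here that would be $\beta/(1+\beta)$. In this section we show that a larger exponent is attainable, because the covariance of the regressors carries information about $\theta$.

Let $\widehat\Sigma$ and $\widehat\sigma$ be the sample versions of $\Sigma$ and $\sigma$. Every coordinate of $\widehat\Sigma x$ contains noise proportional to $|x|_2$. This noise comes mostly from the few large entries of $x$, and it hides the contribution of the many small ones. We therefore multiply entries of different sizes separately. Each product estimates a vector of controlled $\ell_1$ norm, so it can be thresholded before the products are added.

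For $j\ge0$, let $x^{(j)}=H_{2^{j+1}-1}(x)-H_{2^j-1}(x)$, which has at most $2^j$ nonzero entries. The estimator takes a bound $\bar\kappa\ge\kappa$ and a noise level $\eps\in[T^{-1/2},1]$. Set
\[
s_j=\lceil2^{j/2}/\eps\rceil,\qquad S=\lfloor(180\bar\kappa)^{-4}\eps^{-2}\rfloor,\qquad K=\lceil\bar\kappa\log T\rceil .
\]
Starting from $x_0=0$, compute for $k=1,\dots,K$
\begin{equation}\label{eq:alg}
z_k=x_{k-1}+H_{s_0}(\widehat\sigma)-\sum_{j\ge0}H_{s_j}\big(\widehat\Sigma x_{k-1}^{(j)}\big),\qquad x_k=H_S(z_k),
\end{equation}
and put $\widehat\theta=x_K$. This takes $O(npT\log^2T)$ operations per equation. We have made no attempt to optimise the numerical constants. Define
\[
r_\kappa(\eps)=\begin{cases}\eps&\text{if }1<\kappa<9,\\ \eps\log^2(e/\eps)&\text{if }\kappa=9,\\ \eps^{2\beta}&\text{if }\kappa>9.\end{cases}
\]

\begin{theorem}[Error bound for Gaussian processes]\label{t:gauss}
Let $\{\Y_t\}\in\Pk$ be Gaussian. Let $\eps=c_1\sqrt{p\log(np)/T}$, where $c_1$ is a sufficiently large absolute constant, and suppose $\eps\le1$. With probability at least $1-1/n$,
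\[
\max_{i\le n}|\widehat\theta_i-\theta_i|_2^2\le c\,r_\kappa(\eps),
\]
where $c$ depends only on $\kappa$ and $\bar\kappa$.
\end{theorem}

The next theorem is the main result.

\begin{theorem}[Minimax rate]\label{t:minimax}
Fix $\kappa>1$, $p\ge1$ and $\nu>0$. Let $\mathcal R=\inf_{\widetilde\theta}\sup\E|\widetilde\theta-\theta_1|_2^2$, where the infimum is over all estimators and the supremum is over the Gaussian processes in $\Pk$. For all sufficiently large $T$ and all $n$ with $T^{1+\nu}\le n\le e^T$,
\[
\mathcal R\asymp\Big(\frac{\log n}{T}\Big)^{1/2}\quad\text{if }\kappa<9,
\qquad\qquad
\mathcal R\asymp\Big(\frac{\log n}{T}\Big)^{\beta(\kappa)}\quad\text{if }\kappa>9 .
\]
If $\kappa=9$, the first relation holds with an extra factor $\log^2(eT/\log n)$ in the upper bound. The constants depend only on $\kappa$, $p$ and $\nu$.
\end{theorem}

There are three regimes. For $\kappa<2$, the rate is the usual one for coefficients in an $\ell_1$ ball. For $2<\kappa<9$, the $\ell_1$ norm can be a power of $n$, yet the rate is unchanged. For $\kappa>9$, the exponent decreases, and it has order $\kappa^{-1/2}$ for large $\kappa$. This contrasts with sparse regression, where a bounded condition number affects only constants.

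\begin{remark}[Adaptation]
The estimator does not use $\beta$. A conservative $\bar\kappa$ changes the constant in Theorem \ref{t:gauss}, while the exponent is that of the true $\kappa$.
\end{remark}

\begin{remark}[Two impossibility statements]
For $\kappa>2$ and $n$ as in Theorem \ref{t:minimax}, the covariance matrix of $(\Y_t',\Y_{t-1}')'$ cannot be estimated consistently in spectral norm, uniformly over $\Pk$. Also, summability over the cross-section cannot be replaced by an upper bound on the spectrum: the minimax risk is then bounded away from zero once $n/T$ is large. Both statements are proved at the end of Section \ref{a:lower}.
\end{remark}

\begin{remark}[Forecasts from the whole past]
Suppose also that $\max_i\sum_{h,j}e^{b|h|}|\Gamma_{ij}(h)|\le M$, with $b>0$ and $M\ge1$. Let $a=b/(2\kappa M)$. For any lag order, let $W$ be the diagonal matrix that multiplies lag $h$ by $e^{ah}$. Since $|e^{ah}-1|\le(a/b)e^{b|h|}$, Schur's test gives $\|W\Sigma W^{-1}-\Sigma\|\le1/(2\kappa)$. Hence $|W\theta|_2\le2\kappa|W\sigma|_2\le2\kappa M$, and discarding the lags beyond $p$ adds at most $4\kappa^2M^2e^{-2ap}$ to the forecast error. With $p=\lceil a^{-1}\log T\rceil$, our bounds therefore hold, up to logarithms, relative to the best linear forecast from the infinite past.
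\end{remark}

\section{Linear processes with mixingale innovations}\label{s:lp}
In this section we replace Gaussianity by conditions on tails and conditional second moments. Recall that $\|X\|_{\psi_\alpha}=\inf\{a>0:\E\exp(|X/a|^\alpha)\le2\}$.

\begin{assumption}[LP]
We have $\Y_t=\sum_{j\ge0}C_j\bu_{t-j}$, where $\{\bu_t\}$ takes values in $\R^n$ and is adapted to a filtration $\{\F_t\}$. There are $\alpha,\gamma,c_0>0$ such that:
\begin{enumerate}
\item[(i)] $\|u_{it}\|_{\psi_\alpha}\le c_0$ and $\|\E[\bu_t\bu_t']\|\le c_0$ for all $i$ and $t$;
\item[(ii)] for all $i,j,t$, all $k\ge0$ and all $m\ge1$,
\[
\E\big|\E[u_{it}u_{j,t-k}|\F_{t-m}]-\E[u_{it}u_{j,t-k}]\big|\le c_0e^{-m^\gamma/c_0};
\]
\item[(iii)] $\sum_{j\ge0}(1+j)\|C_j\|^2\le c_0$ and $\max_i\sum_{j\ge0}(1+j)|C_j'e_i|_1\le c_0$.
\end{enumerate}
\end{assumption}

Condition (ii) is the mixingale hypothesis in Theorem 3 of \citet{ml2023}, with uniform constants, and (iii) has the form of their conditions on the weights. Tails are restricted only coordinate by coordinate, and no mixing condition is imposed.

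We now use a separate stretch of data at each step. Let $T_0=\lfloor T/(4K)\rfloor$. At step $k$ of \eqref{eq:alg}, compute $\widehat\Sigma$ and $\widehat\sigma$ by averaging over $(4k-1)T_0<t\le4kT_0$.

\begin{theorem}[Error bound for linear processes]\label{t:lp}
Let $\{\Y_t\}\in\Pk$ satisfy Assumption LP. Let
\begin{equation}\label{eq:epslp}
\eps=c_2\sqrt{\frac{p\,\{\log(nT)\}^{3+2/\alpha+1/\gamma}}{T}},
\end{equation}
where $c_2$ is sufficiently large in terms of $\alpha,\gamma,c_0$ and $\bar\kappa$, and suppose $\eps\le1$. With probability at least $1-1/(nT)$, the split-sample estimator satisfies
\[
\max_{i\le n}|\widehat\theta_i-\theta_i|_2^2\le c\,r_\kappa(\eps),
\]
where $c$ depends only on $\kappa$ and $\bar\kappa$.
\end{theorem}

The processes in the lower bound of Theorem \ref{t:minimax} satisfy Assumption LP for any $\alpha\le2$ and $\gamma>0$, once $c_0$ is large enough. For such parameters and fixed $p$, the exponent of $T$ in Theorem \ref{t:lp} is optimal.

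\section{Applications}
We give two consequences, the first for the LASSO and the second for independent data.

\subsection{The LASSO without a sparsity assumption}
Let $\widehat\theta_i(\lambda)$ minimise $T^{-1}\sum_{t=1}^T(Y_{it}-x'\X_t)^2+\lambda|x|_1$.

\begin{theorem}[Rate of the LASSO]\label{t:lasso}
Let $\kappa>2$.
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem \ref{t:lp}, let $\lambda=c_3\eps^{(1+\beta)/2}$ with $c_3$ sufficiently large in terms of $\kappa$. With probability at least $1-1/(nT)$, $\max_i|\widehat\theta_i(\lambda)-\theta_i|_2^2\le c\eps^\beta$.
\item[(b)] Under the assumptions of Theorem \ref{t:gauss}, with $\eps$ sufficiently small in terms of $\kappa$, let $\lambda=8\kappa\eps$. With probability at least $1-2/n$, $\max_i|\widehat\theta_i(\lambda)-\theta_i|_2^2\le c\eps^{2\beta/(1+\beta)}$.
\item[(c)] Let $p=1$, let $T$ be sufficiently large and let $n\ge T$. There is a Gaussian process in $\Pk$ for which, with probability at least $1/2$,
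\[
\inf_{\lambda>0}|\widehat\theta_1(\lambda)-\theta_1|_2^2\ge\frac{T^{-\beta/(1+\beta)}}{c\log n}.
\]
\end{enumerate}
\end{theorem}

By (a), the LASSO is consistent in $\Pk$ without the weak sparsity condition of \citet{ml2023}. By (b) and (c), its worst-case exponent for Gaussian data, with one lag and $n$ a power of $T$, is exactly $\beta/(1+\beta)$. This is smaller than $\min(\beta,1/2)$ for every $\kappa>2$. At $\kappa=9$, for example, the LASSO has exponent $1/3$ and the minimax exponent is $1/2$. The loss occurs with a well-conditioned design and an oracle choice of penalty.

\subsection{Columns of a precision matrix}
The same arguments settle a problem at the endpoint $q=1$ of the covariance classes of \citet{bl2008}.

\begin{corollary}[Precision matrix]
Suppose we observe $T$ independent $N(0,\Sigma)$ vectors in $\R^n$, where $\|\Sigma\|_\infty\le1$ and $\Lambda_{\min}(\Sigma)\ge1/\kappa$. For $\kappa$, $n$ and $T$ as in Theorem \ref{t:minimax}, the minimax squared Euclidean risk for $\Sigma^{-1}e_1$ obeys the bounds of that theorem.
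\end{corollary}
\begin{proof}
For the upper bound, run \eqref{eq:alg} with $\widehat\sigma=\sigma=e_1$ and apply Lemmas \ref{l:det} and \ref{l:gauss}. For the lower bound, use the matrices $\Omega$ of Section \ref{a:lower}. Their inverses have first column $(1,-\theta')'/v$, where $\theta$ and $v\le1$ are the coefficient vector and residual variance in the regression of the first coordinate on the others. Within each family, $v$ is constant.
\end{proof}

\section{Discussion}
Summable autocovariances and a spectral density bounded away from zero suffice to forecast each component of a Gaussian series consistently, at a fixed lag order, whenever $\log n=o(T)$. Under Assumption LP, a power of $\log n$ takes the place of $\log n$. The rate is polynomial, with an exponent determined by $\kappa$. When $\kappa>2$, the best exponent requires using the summability of the covariance matrix itself, which the LASSO fails to exploit.

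Some questions remain. A logarithmic gap is left at $\kappa=9$, and we do not claim that the dependence on $p$ or the power of the logarithm in Theorem \ref{t:lp} is sharp. Our lower bounds concern a prescribed series, and say nothing about the loss averaged over all $n$ equations. Finally, $\Pk$ excludes pervasive factors. Applying the results to the idiosyncratic part of a factor model would require control of the error from estimating the factors.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}

\section{Decay of the coefficients}
In this section $\kappa>2$, $q=2/(1+\beta)$ and $\mu=\kappa/(\kappa-1)$. By \eqref{eq:beta} and the half-angle formulas,
\begin{equation}\label{eq:mu}
\max_{z\ge0}\frac{\cosh(\beta z)-1}{\cosh z+1}=\frac1{\kappa-1}=\mu-1 .
\end{equation}

\subsection{The upper bound}
Put $\mu'=1+\frac89(\mu-1)$, and define $\eta\in(0,1)$ by $\mu(1-\eta)^2=\mu'$. Define odd functions on $\R$ by setting, for $a\ge0$,
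\[
f(a)=\min(a,a^{q-1}),\qquad g(a)=\min(a,a^{q/2}),\qquad \zeta(a)=\max\{0,\min(a,\tfrac12-a)\},
\]
and let $\phi(a)=g(a)-\eta\,\zeta(g(a))$. Then $af(a)=g(a)^2$ and $|\phi|\le|g|$. Since $\phi(a)=(1-\eta)a$ for $|a|\le1/4$,
\begin{equation}\label{eq:gain}
af(a)-\phi(a)^2\ge\eta\,a^2\,1\{|a|\le1/4\}\qquad(a\in\R).
\end{equation}

\begin{lemma}[Two-point inequality]\label{l:two}
For all real $a$ and $b$,
\[
(a-b)(f(a)-f(b))\le\mu(\phi(a)-\phi(b))^2 .
\]
\end{lemma}
\begin{proof}
For $a\ge b>0$, put $z=\log(g(a)/g(b))$ and $z'=\beta\{\log_+g(a)-\log_+g(b)\}$, where $\log_+=\max(\log,0)$. Since $f(a)/a=\max(1,g(a))^{-2\beta}$,
\begin{align*}
(a\pm b)(f(a)\pm f(b))&=2g(a)g(b)(\cosh z\pm\cosh z'),\\
(g(a)\pm g(b))^2&=2g(a)g(b)(\cosh z\pm1).
\end{align*}
With the minus signs, the first line is at most the second. With the plus signs, their ratio is $1+(\cosh z'-1)/(\cosh z+1)$. This is at most $\mu$, by \eqref{eq:mu} and $0\le z'\le\beta z$. If $b<1/2$, then $z\ge z'/\beta+\log2$, so
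\[
\cosh z+1\ge\tfrac54\cosh(z'/\beta)+1\ge\tfrac98\{\cosh(z'/\beta)+1\},
\]
and the ratio is at most $\mu'$.

By oddness and continuity, $(a-b)(f(a)-f(b))\le\mu(g(a)-g(b))^2$ for all real $a$ and $b$, and $\mu$ can be replaced by $\mu'$ if $\min(|a|,|b|)<1/2$. If $\min(|a|,|b|)\ge1/2$, then $\phi=g$ at both points and the lemma follows. Otherwise we use $|\phi(a)-\phi(b)|\ge(1-\eta)|g(a)-g(b)|$, which holds because $\zeta$ is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:decay}(a)]
Let $\omega_{jk}$ be the sign of $\Sigma_{jk}$, and let $d_j=1-\sum_k|\Sigma_{jk}|\ge0$. By symmetry of $\Sigma$,
\[
x'(I-\Sigma)y=\frac12\sum_{j,k}|\Sigma_{jk}|(x_j-\omega_{jk}x_k)(y_j-\omega_{jk}y_k)+\sum_jd_jx_jy_j .
\]
Let $f$ and $\phi$ act on vectors coordinatewise. Apply Lemma \ref{l:two} to the pairs $(x_j,\omega_{jk}x_k)$ and $(x_j,0)$. Since $f$ and $\phi$ are odd and $\|I-\Sigma\|\le1-1/\kappa=1/\mu$,
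\[
x'(I-\Sigma)f(x)\le\mu\,\phi(x)'(I-\Sigma)\phi(x)\le|\phi(x)|_2^2 .
\]
Together with \eqref{eq:gain}, this gives $x'\Sigma f(x)\ge\eta\sum_jx_j^21\{|x_j|\le1/4\}$.

Take $x=\theta/(4\lambda)$ with $\lambda>0$. Because $|f(a)|\le|a|^{q-1}$ and $|\theta|_\infty\le\kappa$, we have $x'\Sigma f(x)=\sigma'f(x)/(4\lambda)\le\kappa(4\lambda)^{-q}$. Hence
\[
\sum_j\theta_j^2\,1\{|\theta_j|\le\lambda\}\le c\lambda^{2-q}\qquad\text{for all }\lambda>0 .
\]
So at most $4c\lambda^{-q}$ entries satisfy $\lambda/2<|\theta_j|\le\lambda$. Summing over $\lambda,2\lambda,4\lambda,\dots$ gives $\#\{j:|\theta_j|\ge\lambda\}\le c\lambda^{-q}$. Therefore $|\theta|_{(N)}\le cN^{-1/q}$.
\end{proof}

\subsection{An extremal process}\label{a:ext}
Let $\tau>0$ attain the maximum in \eqref{eq:mu}, and set
\[
w=\frac1{2\cosh\tau+2\cosh(\beta\tau)},\qquad d=2w\cosh(\beta\tau),\qquad D=e^{2\tau}.
\]
Then $d+2w\cosh\tau=1$, and \eqref{eq:mu} gives $d-2w=1/\kappa$. For $k\ge0$ let
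\[
N_k=\lceil D^k\rceil,\qquad\rho_k=\sqrt{N_{k+1}/N_k},\qquad w_k=w\min(\rho_ke^{-\tau},e^\tau/\rho_k).
\]
These satisfy
\begin{equation}\label{eq:wk}
w_k\rho_k\le we^\tau,\qquad w_k/\rho_k\le we^{-\tau},\qquad(1+D^{-k})^{-1/2}\le w_k/w\le1 .
\end{equation}
For $L\ge1$, take disjoint subsets $I_0=\{1\},I_1,\dots,I_L$ of $\{1,\dots,n\}$ with $|I_k|=N_k$. Let $b_k$ be the indicator vector of $I_k$ divided by $\sqrt{N_k}$, and put
\begin{equation}\label{eq:omega}
\Omega=dI-\sum_{k=0}^{L-1}w_k(b_kb_{k+1}'+b_{k+1}b_k').
\end{equation}
A row indexed by $I_k$ has absolute sum at most $d+w_k\rho_k+w_{k-1}/\rho_{k-1}\le1$, the last term being absent for $k=0$. The $b_k$ are orthonormal, so $\Lambda_{\min}(\Omega)\ge d-2w=1/\kappa$.

Let $\xi_t$ be independent $N(0,\Omega)$ vectors, and define
\begin{equation}\label{eq:embed}
Y_{1t}=\xi_{1,t-1},\qquad Y_{jt}=\xi_{jt}\quad(j\ge2).
\end{equation}
This is an MA(1) process. After relabelling, its covariance operator is a direct sum of copies of $\Omega$, so it belongs to $\Pk$. For every $p$, $\theta_1$ consists of the coefficients in the regression of $\xi_{1t}$ on the other coordinates of $\xi_t$, placed at lag one.

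\begin{lemma}\label{l:ext}
For this process, $\theta_1=-\sum_{k=1}^La_kb_k$. The numbers $a_k>0$ do not depend on the choice of the sets, and $a_k^2\asymp N_k^{-\beta}$ with constants depending only on $\kappa$.
\end{lemma}
\begin{proof}
With $a_0=1$ and $a_{L+1}=0$, the normal equations are $da_k=w_{k-1}a_{k-1}+w_ka_{k+1}$ for $1\le k\le L$. They are solved by $a_k=r_1\cdots r_k$, where
\[
r_{L+1}=0,\qquad r_k=\frac{w_{k-1}}{d-w_kr_{k+1}} .
\]
The number $r=e^{-\beta\tau}$ satisfies $r=w/(d-wr)$. Backward induction and \eqref{eq:wk} give $w/(\sqrt2d)\le r_k\le r$. Since $d-w_kr_{k+1}\ge w/r$ and $1-w_k/w\le D^{-k}/2$,
\[
r-r_k\le r^2\,\frac{wr-w_kr_{k+1}}{w}+r\,\frac{w-w_{k-1}}{w}\le r^2(r-r_{k+1})+D^{1-k}.
\]
Summing over $k$ shows that $\sum_k(r-r_k)\le c$, uniformly in $L$. As the $r_k$ are bounded away from zero, $a_k\asymp r^k=D^{-\beta k/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:decay}(b)]
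We may assume that $n\ge1+N_1$, since otherwise the range of $N$ is empty for large $c$. Take the largest $L$ for which the sets fit in $\{1,\dots,n\}$. Then $N_L\ge n/c$. For $N\le N_L$, let $k\ge1$ be minimal with $N_k\ge N$. Then $N_k\le cN$, and $|\theta_1|_{(N)}\ge a_k/\sqrt{N_k}\ge c^{-1}N^{-(1+\beta)/2}$.
\end{proof}

\section{Upper bounds}
Let $\V_t=(\Y_t',\X_t')'$ and $G=\E[\V_t\V_t']$. Let $\widehat G$ be an average of $\V_t\V_t'$, so that $\widehat\Sigma$ and $\widehat\sigma_i$ are blocks of $\widehat G$. We call $\widehat G$ \emph{accurate at} $v$ if
\[
|H_s((\widehat G-G)v)|_2\le\eps\sqrt s\,|v|_2\qquad\text{for all integers $s$ with }|v|_0\le s\le2\eps^{-2}.
\]

\subsection{Analysis of the iteration}
\begin{lemma}[Hard thresholding]\label{l:ht}
Let $y$ and $z$ be vectors.
\begin{enumerate}
\item[(a)] For $s\ge1$, $|H_s(z)-y|_2\le3|H_s(z-y)|_2+2|y|_1/\sqrt s$.
\item[(b)] If $|y|_0\le s<S$, then $|H_S(z)-y|_2\le\big(1+\sqrt{s/(S-s)}\big)|z-y|_2$.
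\end{enumerate}
\end{lemma}
\begin{proof}
Both claims are trivial if all coordinates are kept. Below, a subscript denotes restriction to a set.

(a) Let $A$ and $J$ index the $s$ largest entries of $z$ and of $y$, and let $\delta=|H_s(z-y)|_2$. Then $|H_s(z)-y|_2\le\delta+|y_{J\setminus A}|_2+|y_{J^c}|_2$, and
\[
|y_{J\setminus A}|_2\le|z_{J\setminus A}|_2+\delta\le|z_{A\setminus J}|_2+\delta\le|y_{J^c}|_2+2\delta .
\]
Finally, $|y_{J^c}|_2^2\le|y_{J^c}|_\infty|y|_1\le|y|_1^2/s$.

(b) Let $A$ be the set kept by $H_S$, and let $J$ be the support of $y$. Then $H_S(z)-y=(z-y)_{A\cup J}-z_{J\setminus A}$. The set $A\setminus J$ has at least $S-s$ elements. On it, $z=z-y$, and its entries dominate those of $z$ on $J\setminus A$ in absolute value. Hence $|z_{J\setminus A}|_2^2\le\frac s{S-s}|z-y|_2^2$.
\end{proof}

\begin{lemma}[Deterministic error bound]\label{l:det}
Assume \eqref{eq:lin}. Suppose that, for each $k\le K$, the matrix used at step $k$ of \eqref{eq:alg} for equation $i$ is accurate at $e_i$ and at every vector $(0,x_{k-1}^{(j)})$, $j\ge0$. Then $|\widehat\theta-\theta|_2^2\le c\,r_\kappa(\eps)$, where $c$ depends only on $\kappa$ and $\bar\kappa$.
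\end{lemma}
\begin{proof}
If $S=0$, then $\widehat\theta=0$ and $\eps$ is bounded below, so there is nothing to prove. If $\kappa\le2$, we use \eqref{eq:tail} with $\beta=\beta(3)>1/2$.

Write $x=x_{k-1}$. Only the blocks with $2^j\le S$ are nonzero, and for them $2^j\le s_j\le2\cdot2^{j/2}/\eps\le2\eps^{-2}$. Moreover, $|\Sigma x^{(j)}|_1\le|x^{(j)}|_1\le2^{j/2}|x^{(j)}|_2$. Lemma \ref{l:ht}(a) gives
\[
|H_{s_j}(\widehat\Sigma x^{(j)})-\Sigma x^{(j)}|_2\le\Big(3\eps\sqrt{s_j}+\frac{2\cdot2^{j/2}}{\sqrt{s_j}}\Big)|x^{(j)}|_2\le7(2^j\eps^2)^{1/4}|x^{(j)}|_2 .
\]
In the same way, $|H_{s_0}(\widehat\sigma)-\sigma|_2\le7\sqrt\eps$. The distance to the set of $(2^j-1)$-sparse vectors is $1$-Lipschitz, so \eqref{eq:tail} yields
\[
|x^{(j)}|_2\le|x-H_{2^j-1}(x)|_2\le c2^{-j\beta/2}+|x-\theta|_2 .
\]
The choice of $S$ ensures that $7\sum_{2^j\le S}(2^j\eps^2)^{1/4}\le45(S\eps^2)^{1/4}\le1/(4\bar\kappa)$. Since $x+\sigma-\Sigma x-\theta=(I-\Sigma)(x-\theta)$, we obtain
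\[
|z_k-\theta|_2\le\Big(1-\frac3{4\bar\kappa}\Big)|x-\theta|_2+c\delta,
\qquad\delta=\sqrt\eps\sum_{j\ge0:\,2^j\le\eps^{-2}}2^{j(1/4-\beta/2)} .
\]
Summing the series gives $\delta^2\le c\,r_\kappa(\eps)$. Its first and last terms show that $\sqrt\eps+\eps^\beta\le c\delta$.

Apply Lemma \ref{l:ht}(b) with $s=\lfloor S/(17\bar\kappa^2)\rfloor$ and $y=H_s(\theta)$. Here $\sqrt{s/(S-s)}\le1/(4\bar\kappa)$, and $|\theta-y|_2\le c\eps^\beta$ by \eqref{eq:tail}. Thus
\[
|x_k-\theta|_2\le\Big(1+\frac1{4\bar\kappa}\Big)|z_k-\theta|_2+3|\theta-y|_2\le\Big(1-\frac1{2\bar\kappa}\Big)|x_{k-1}-\theta|_2+c\delta .
\]
After $K$ steps, $|x_K-\theta|_2\le\kappa T^{-1/2}+c\delta\le c\delta$.
\end{proof}

\subsection{Gaussian processes}
\begin{lemma}\label{l:gauss}
Let $\{\Y_t\}\in\Pk$ be Gaussian. Let $\widehat G=T^{-1}\sum_{t=1}^T\V_t\V_t'$ and $\eps=c_1\sqrt{p\log(np)/T}$.
\begin{enumerate}
\item[(a)] With probability at least $1-1/n$, for all $s\ge1$, every principal submatrix of $\widehat G-G$ of order at most $2s$ has spectral norm at most $(\eps\sqrt s+\eps^2s)/3$.
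\item[(b)] If $\eps\le1$ and $v$ is deterministic, then $|(\widehat G-G)v|_\infty\le\eps|v|_2$ with probability at least $1-1/n^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v$ be a unit vector with lag blocks $v^{[0]},\dots,v^{[p]}$, and let $Q$ be the covariance matrix of $(v'\V_t)_{t=1}^T$. By Schur's test, the covariance operator of the process has norm at most $1$. Hence $Q_{tt}\le1$ and $\|Q\|\le(\sum_h|v^{[h]}|_2)^2\le p+1$, so $\|Q\|_F^2\le(p+1)T$. By Lemma 1 of \citet{lm2000}, the squared norm of an $N(0,Q)$ vector deviates from its mean by more than $2\|Q\|_F\sqrt x+2\|Q\|x$ with probability at most $2e^{-x}$. Therefore
\[
\Pr\Big(|v'(\widehat G-G)v|>2\sqrt{(p+1)x/T}+2(p+1)x/T\Big)\le2e^{-x}.
\]
The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. Nets for all supports of size $\min\{2s,n(p+1)\}$ can be chosen with at most $\{9n(p+1)\}^{2s}$ points in total. Taking $x=cs\log(np)$ and summing over $s$ proves (a). For (b), apply the display to the normalised vectors $v/|v|_2\pm e_j$ with $x=c\log(np)$, and polarise.
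\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
On the event in Lemma \ref{l:gauss}(a), $\widehat G$ is accurate at every vector, because $\eps^2s\le\sqrt2\,\eps\sqrt s$ for $s\le2\eps^{-2}$. Apply Lemma \ref{l:det}.
\end{proof}

\subsection{Linear processes}
Let $\ell=\log(nT)$, $B=c\ell^{1/\alpha}$ and $m=\lceil c\ell^{1/\gamma}\rceil$, where $c$ is large in terms of $\alpha$, $\gamma$ and $c_0$.

\begin{lemma}[Concentration in a predictable direction]\label{l:mix}
Assume LP(i) and LP(ii). Let $J$ be an interval of $T_0\le T$ integers, and let $a,b\ge0$ be integers. Let $v$ be an $\F_{t_0}$-measurable vector in $\R^n$, where $t_0\le\min J-\max(a,b)-m$. Put $\eps_0^2=mB^2\ell/T_0$. With probability at least $1-(nT)^{-7}$,
\[
\Big|\frac1{T_0}\sum_{t\in J}\big(\bu_{t-a}\bu_{t-b}'-\E[\bu_{t-a}\bu_{t-b}']\big)v\Big|_\infty\le c(\eps_0|v|_2+\eps_0^2|v|_1).
\]
\end{lemma}
\begin{proof}
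Let $\bar u_{it}=u_{it}1\{|u_{it}|\le B\}$ and $t^*=t-\min(a,b)$. Let $\mathcal A$ be the event that, for all $t\in J$, the vectors $\bu_{t-a}$ and $\bu_{t-b}$ equal their truncations, and all entries of
\[
\E[\bar\bu_{t-a}\bar\bu_{t-b}'|\F_{t^*-m}]-\E[\bu_{t-a}\bu_{t-b}']
\quad\text{and}\quad
\E[\bar\bu_{t-b}\bar\bu_{t-b}'|\F_{t-b-m}]-\E[\bu_{t-b}\bu_{t-b}']
\]
are at most $1/T$ in absolute value. By (i), (ii) and the Cauchy--Schwarz inequality, each entry has expected absolute value at most $(nT)^{-12}$. Also, $\Pr(|u_{it}|>B)\le(nT)^{-12}$. Markov's inequality and a union bound give $\Pr(\mathcal A^c)\le(nT)^{-8}$.

Condition on $\F_{t_0}$. Fix a coordinate $j$ and a residue class $J'\subset J$ modulo $m$. Put
\[
U_t=\bar u_{j,t-a}\,v'\bar\bu_{t-b},\qquad Z_t=\E[(v'\bar\bu_{t-b})^2|\F_{t^*-m}].
\]
The variable $Z_t$ is $\F_{t-b}$-measurable and lies in $[0,M]$, where $M=B^2|v|_1^2$. We may assume $M>0$. Let $\bar Z_t=\E[Z_t|\F_{t-b-m}]$. Since $t^*\ge t-b$, we have $\bar Z_t\le c_0|v|_2^2+|v|_1^2/T$ on $\mathcal A$. The inequality $e^x\le1+2x$ on $[0,1]$ shows that $\exp\{\sum_{t\in J'}(Z_t-2\bar Z_t)/M\}$ has expectation at most $1$. Hence, on $\mathcal A$ and outside an event of probability $e^{-10\ell}$,
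\begin{equation}\label{eq:var}
\sum_{t\in J'}Z_t\le c\Big(\frac{T_0}m|v|_2^2+B^2\ell|v|_1^2\Big).
\end{equation}

The variables $U_t-\E[U_t|\F_{t^*-m}]$, $t\in J'$, are martingale differences. They are bounded by $2B^2|v|_1$ and have conditional variances at most $B^2Z_t$. By the inequality of \citet{f1975}, a martingale with increments bounded by $M'$ exceeds $\sqrt{2Vx}+M'x$ in absolute value, while its predictable variation is at most $V$, with probability at most $2e^{-x}$. Take $x=10\ell$ and use \eqref{eq:var}. On $\mathcal A$ and outside an event of probability $3e^{-10\ell}$,
\[
\Big|\sum_{t\in J'}(U_t-\E[U_t|\F_{t^*-m}])\Big|\le c\big(B\sqrt{\ell T_0/m}\,|v|_2+B^2\ell|v|_1\big).
\]
Add over the residue classes and divide by $T_0$. On $\mathcal A$, replacing the conditional means by $e_j'\E[\bu_{t-a}\bu_{t-b}']v$ costs at most $|v|_1/T$. A union bound over the at most $nT$ pairs $(j,J')$ completes the proof.
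\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lp}]
If $c_2$ is large, then $\eps\le1$ implies that $T$ is large, that $p,m\le T_0$, and that $T_0\ge T/(c\ell)$. Define $\widetilde\V_t$ as $\V_t$, but with the filter truncated to $j\le T_0$. By (i), (iii) and Minkowski's inequality, for every $r\ge1$ the coordinates of $\widetilde\V_t$ and of $T_0(\V_t-\widetilde\V_t)$ have $L_r$ norm at most $cr^{1/\alpha}$. So with probability at least $1-(nT)^{-3}$, all of them are at most $cB$ for $1\le t\le T$. On this event, truncating the filter changes each entry of $\widehat G$ by at most $cB^2/T_0\le c\eps_0^2$. The same bound holds for the change in its expectation.

Consider step $k$, and let $v\in\R^{n(p+1)}$ be $\F_{t_0}$-measurable, where $t_0=4(k-1)T_0$. Each coordinate of $\widetilde\V_t$ has the form $\sum_ag_a'\bu_{t-a}$ with $\sum_a|g_a|_1\le c_0$. Also,
\[
v'\widetilde\V_t=\sum_bv_b'\bu_{t-b},\qquad v_b=\sum_{h+j=b,\ j\le T_0}C_j'v^{[h]},
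\]
where $v^{[0]},\dots,v^{[p]}$ are the lag blocks of $v$. In these sums $0\le a,b\le2T_0$. By (iii) and the Cauchy--Schwarz inequality,
\[
\sum_b|v_b|_1\le c_0|v|_1,\qquad\sum_b|v_b|_2\le\sum_h|v^{[h]}|_2\sum_{j\le T_0}\|C_j\|\le c\sqrt{p\ell}\,|v|_2 .
\]
The times used at step $k$ exceed $t_0+3T_0$, so Lemma \ref{l:mix} applies to $v_b$ for every pair $(a,b)$. Adding the bounds gives
\begin{equation}\label{eq:dir}
|(\widehat G-G)v|_\infty\le c\big(\sqrt{p\ell}\,\eps_0|v|_2+\eps_0^2|v|_1\big).
\end{equation}
By \eqref{eq:epslp}, $\sqrt{p\ell}\,\eps_0\le c\eps/c_2$. If $|v|_0\le2\eps^{-2}$ and $c_2$ is large, the right-hand side of \eqref{eq:dir} is thus at most $\eps|v|_2$, and $\widehat G$ is accurate at $v$.

The vectors required by Lemma \ref{l:det} at step $k$ are $\F_{t_0}$-measurable. Over all equations, steps, vectors and pairs $(a,b)$, Lemma \ref{l:mix} is used at most $nT^4$ times. A union bound and Lemma \ref{l:det} finish the proof.
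\end{proof}

\section{The minimax rate}\label{a:lower}
\begin{proof}[Proof of Theorem \ref{t:minimax}]
\emph{Upper bound.} Take $\bar\kappa=\kappa$ and project $\widehat\theta_1$ onto the Euclidean ball of radius $\kappa$. By Theorem \ref{t:gauss}, the risk is at most $c\,r_\kappa(\eps)+4\kappa^2/n$, which has the required order. If $\eps>1$, use the estimator $0$.

\emph{Tools for the lower bounds.} Let $P$ be the set of the last $\lfloor n/2\rfloor$ coordinates. For $N\le|P|/4$, there is a family $\mathcal S$ of $N$-element subsets of $P$ whose pairwise symmetric differences have at least $N/2$ elements, with $\log|\mathcal S|\ge0.2N\log(|P|/N)$ \citep[Lemma 4.10]{m2007}. The normalised indicator vectors of these sets are at squared distance at least $1/2$. If $N=O(T)$ and $T$ is large, then $\log|\mathcal S|\ge c_\nu N\log n$, where $c_\nu>0$ depends only on $\nu$.

If $\Omega$ and $\widetilde\Omega$ have eigenvalues at least $1/\kappa$ and $\Delta=\Omega-\widetilde\Omega$, then the two Kullback--Leibler divergences between $N(0,\Omega)$ and $N(0,\widetilde\Omega)$ add up to
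\[
\tfrac12\,\mathrm{trace}(\Omega^{-1}\Delta\widetilde\Omega^{-1}\Delta)\le\tfrac12\kappa^2\|\Delta\|_F^2 .
\]
Under \eqref{eq:embed}, the data are a function of $T+p+1\le2T$ of the vectors $\xi_t$. Their divergence is therefore at most $\kappa^2T\|\Delta\|_F^2$. By Fano's inequality, if $|\mathcal S|\ge16$ and all divergences are at most $\frac14\log|\mathcal S|$, the minimax risk is at least one eighth of the smallest squared distance between the parameters.

\emph{Exponent $\beta$, for $\kappa>2$.} Let $L\ge1$ be minimal with $N_L\ge AT/\log n$, where $A$ is a constant to be chosen. Since $\log n\le T$, we have $N_L\asymp T/\log n$. In \eqref{eq:omega}, fix $I_0,\dots,I_{L-1}$ outside $P$, which is possible for large $T$. Let $I_L$ range over $\mathcal S$, with $N=N_L$. Then $\|\Delta\|_F^2\le4w^2\le1$ and $\log|\mathcal S|\ge c_\nu AT$, so Fano's inequality applies with $A=4\kappa^2/c_\nu$. By Lemma \ref{l:ext},
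\[
\mathcal R\ge a_L^2/16\ge c^{-1}(\log n/T)^\beta .
\]

\emph{Exponent $1/2$, for $\kappa>1$.} Let $N=\lceil\sqrt{T/\log n}\,\rceil$, $d_0=(1+1/\kappa)/2$ and $\delta=a/\sqrt N$, where $0<a\le(1-1/\kappa)/2$. Use \eqref{eq:embed} with
\[
\Omega=d_0I-\delta(e_1b'+be_1'),
\]
where $b$ ranges over the normalised indicators of $\mathcal S$. The absolute row sums are at most $d_0+a\le1$, and the eigenvalues are at least $d_0-a\ge1/\kappa$. We have $\theta_1=-(\delta/d_0)b$. The divergences are at most $4\kappa^2Ta^2/N\le4\kappa^2a^2N\log n$. For a small constant $a$, Fano's inequality gives $\mathcal R\ge\delta^2/16\ge c^{-1}(\log n/T)^{1/2}$.
\end{proof}

The two impossibility statements in Section \ref{s:minimax} follow from the same families. In the first family, distinct matrices $\Omega$ are at spectral distance at least $w_{L-1}/\sqrt2\ge w/2$, and $\Omega$ is a principal submatrix of the covariance matrix of $(\Y_t',\Y_{t-1}')'$. In the second family, take instead $N=\lfloor n/8\rfloor$ and $\delta=a$. The eigenvalues stay in $[1/\kappa,1]$, the parameters are a constant distance apart, and the divergences are $O(T)$, while $\log|\mathcal S|\ge n/c$.

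\section{The LASSO}
\begin{proof}[Proof of Theorem \ref{t:lasso}]
(a) We follow the persistence argument of \citet{gr2004}. The derivation of \eqref{eq:dir}, with $T_0=T$, the whole sample and deterministic coordinate vectors $v$, gives $\|\widehat G-G\|_{\max}\le\eps$ with probability at least $1-1/(nT)$.

Let $Q(x)=(x-\theta)'\Sigma(x-\theta)$, $\bar\theta=H_{\lceil1/\eps\rceil}(\theta)$ and $R=\lambda/(20\eps)$. If $c_3$ is large, \eqref{eq:tail} gives $R\ge\max(1,|\bar\theta|_1)$ and $Q(\bar\theta)\le\eps R^2$. Up to an additive constant, the objective is
\[
F(x)=Q(x)+E(x)+\lambda|x|_1,\qquad\text{where }|E(x)|\le\eps(|x|_1^2+2|x|_1).
\]
Thus $F(\bar\theta)\le24\eps R^2$, while $F(x)\ge32\eps R^2$ when $|x|_1=2R$. By convexity, every minimiser has $\ell_1$ norm at most $2R$. It therefore satisfies $Q(x)\le32\eps R^2=c\eps^\beta$.

(b) Let $N=\lceil\eps^{-2/(1+\beta)}\rceil$, $\bar\theta=H_N(\theta)$ and $h=\widehat\theta(\lambda)-\bar\theta$. By \eqref{eq:tail}, $|\theta-\bar\theta|_2\le c\eps\sqrt N$. We work on the event of Lemma \ref{l:gauss}(a), and on those of Lemma \ref{l:gauss}(b) for the $n$ vectors $(e_i,-\bar\theta_i)$. Then $\widehat\sigma-\widehat\Sigma\bar\theta$ differs from $\Sigma(\theta-\bar\theta)$ by at most $2\kappa\eps=\lambda/4$ in each coordinate. Comparing the objective at $\widehat\theta(\lambda)$ and at $\bar\theta$ gives
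\[
h'\widehat\Sigma h+\frac\lambda2|h|_1\le2|\theta-\bar\theta|_2|h|_2+2\lambda\sqrt N|h|_2\le c\eps\sqrt N|h|_2 .
\]
In particular, $|h|_1\le c\sqrt N|h|_2$. Split $h$ into groups of $N$ entries, in decreasing order of absolute value. Their Euclidean norms add up to at most $|h|_2+|h|_1/\sqrt N\le c|h|_2$. Lemma \ref{l:gauss}(a), applied to each pair of groups, gives $h'\widehat\Sigma h\ge(1/\kappa-c\eps\sqrt N)|h|_2^2$. Since $\eps\sqrt N\le2\eps^{\beta/(1+\beta)}$ is small, we obtain $|h|_2\le c\eps\sqrt N$, which proves (b).

(c) Use the process of Section \ref{a:ext}, with $L\ge1$ minimal such that $N:=N_L\ge T^{1/(1+\beta)}$. For large $T$ the sets $I_k$ contain at most $T$ coordinates in total. By Lemma \ref{l:ext},
\[
a_L^2\asymp N/T\asymp T^{-\beta/(1+\beta)} .
\]
Let $W_t=Y_{1t}-\theta_1'\X_t$ and $g=T^{-1}\sum_t\X_tW_t$. The $W_t$ are independent Gaussian variables with a common variance of at least $1/\kappa$.

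Fix $\lfloor N/2\rfloor$ disjoint pairs $(j,j')$ in $I_L$. The vectors $e_j-e_{j'}$ are mutually orthogonal eigenvectors of $\Omega$ with eigenvalue $d$, and they are orthogonal to all the $b_k$. Given $(W_t)$, the differences $g_j-g_{j'}$ are therefore independent $N(0,2dT^{-2}\sum_tW_t^2)$ variables. For large $T$, the following statements hold together with probability at least $1/2$.
\begin{enumerate}
\item[(1)] At least three quarters of the pairs satisfy $|g_j-g_{j'}|\ge c^{-1}T^{-1/2}$. This follows from the law of large numbers.
\item[(2)] The principal submatrix of $\widehat\Sigma$ on $I_L$ has norm at most $c$. This follows from the net argument in Lemma \ref{l:gauss}, applied to one support of size $N\le T$.
\item[(3)] We have $h'\widehat\Sigma h\le c\log(n)|h|_2^2$ whenever $|h|_0\le2T$. This is Lemma \ref{l:gauss}(a) with $s=T$.
\item[(4)] For every $\lambda>0$, the LASSO solution is unique and has at most $T$ nonzero entries. This holds almost surely, because the design has a joint density \citep{t2013}.
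\end{enumerate}

Fix $\lambda>0$. Let $h=\widehat\theta_1(\lambda)-\theta_1$, and let $J$ be the set of $j\in I_L$ at which $\widehat\theta_1(\lambda)$ is negative. The entries of $\theta_1$ on $I_L$ equal $-a_L/\sqrt N$. So if $|J|<3N/4$, then $|h|_2^2\ge a_L^2/4$, which suffices.

Otherwise, at most $N/4$ pairs have a member outside $J$. For large $T$, at least $N/9$ pairs then lie in $J$ and satisfy the inequality in (1). The first-order conditions give $(\widehat\Sigma h)_j=g_j+\lambda/2$ for $j\in J$. Hence $(\widehat\Sigma h)_j-(\widehat\Sigma h)_{j'}=g_j-g_{j'}$ for each such pair. By the Cauchy--Schwarz inequality and (2)--(4),
\[
\frac N{cT}\le|(\widehat\Sigma h)_{I_L}|_2^2\le c\,h'\widehat\Sigma h\le c\log(n)\,|h|_2^2 .
\]
This proves (c).
\end{proof}

\end{document}
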